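# Near-Optimal Sample Complexity of Mixture of Experts Classifiers and Sigmoid Networks with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ logistic experts on $\mathbb R^d$ has $O(kd)$ parameters, as does a network with $k$ hidden sigmoid units. Yet without a bound on the weights or a margin condition, the best known sample complexity for these classifiers has been of order $k^4d^2$ since the work of Karpinski and Macintyre (1997) and Jiang (2000). We reduce it to $kd+k^2$, up to logarithmic factors, for regular input distributions. These include every bounded density on the cube and every distribution with finite mean after a Gaussian perturbation. The density bound and the noise level enter only through logarithms. The result is a uniform convergence bound over all real weights, with arbitrary labels, and it covers softmax gates, sigmoid gates and sparse routing. A minimax lower bound shows that it is optimal up to logarithmic factors whenever $k=O(d)$. The proof rests on a geometric fact: each such classifier is determined, outside an event of small probability, by $\widetilde O(k)$ binary digits of linear functions of its input.

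## 1 Introduction

A mixture of experts (MoE) classifier lets a gate decide, input by input, how much weight to give to each of several simple predictors [17]. In the classical model, the gate is a softmax and the experts are logistic regressions. Later variants activate only the highest-scoring experts [25] or replace the softmax by normalized sigmoids [8]. These models have the same shape as a sigmoid network with one hidden layer: up to a common positive factor, each class score is a sum of $k$ terms, and each term depends on a few linear functions of the input.

How many examples does it take to learn such a classifier? Counting parameters suggests order $kd$. This is correct up to a logarithm for networks of threshold units [1], but exponentials make the question much harder. The terms of a score can cancel almost exactly, and the predicted label is then the sign of an arbitrarily small remainder. Arguments that round the weights do not control that sign.

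Karpinski and Macintyre [20] bounded the VC dimension of a sigmoid network with $W$ weights and $U$ units by $O(W^2U^2)$. For one hidden layer this is $O(k^4d^2)$. Jiang [18] obtained the same order for mixtures of logistic experts, against a lower bound of $k$. To our knowledge, no polynomially smaller sample bound is available for unrestricted weights, even when the input is uniform on a cube or standard Gaussian.

**Contributions.** We determine the sample complexity up to logarithmic factors when the input distribution is regular and $k=O(d)$. In this overview, the number of classes is fixed.

*Few directions need high precision.* Descartes' rule of signs allows exponentially many label changes along a line. This suggests that each of $k$ relevant input directions might have to be known to $k$ bits. We prove that, in a suitable orthonormal basis, the $j$-th direction needs only $\widetilde O(k/j)$ bits (Theorem 1).

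*Uniform convergence over all real weights.* Training and test errors differ by $\widetilde O(\sqrt{(kd+k^2)/n})$, simultaneously for all parameter values (Theorem 2). In the realizable case, empirical risk minimization has error $\widetilde O((kd+k^2)/n)$.

*A matching lower bound.* On regular distributions, every learning rule has worst-case excess risk $\Omega(\min\{1,\sqrt{kd/n}\})$ (Theorem 3).

Section 3 develops the geometric result, and Section 4 derives the statistical bounds. Section 5 discusses their scope. All proofs are in the appendices.

**Table 1.** Sample complexity at constant accuracy, with unrestricted weights and a fixed number of classes.

| Model | Inputs | Samples | Reference |
|---|---|---|---|
| Sigmoid network, softmax MoE | Arbitrary | $O(k^4d^2)$ | [20], [18] |
| Sigmoid network | $\{-N,\dots,N\}^d$ | $O(kd\log(kdN))$ | [4] |
| Sigmoid network, softmax or sigmoid MoE | Regular | $\widetilde O(kd+k^2)$ | Theorem 2 |
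| Sigmoid network, softmax or sigmoid MoE | Regular | $\Omega(kd)$ | Theorem 3 |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=e^t/(1+e^t)$. The norm $\|\cdot\|$ is Euclidean, $d_{TV}$ is total variation distance, and $\operatorname{sgn}0=0$. Exponentials of vectors are taken coordinatewise. For a class $\mathcal G$ of classifiers, $\Gamma_{\mathcal G}(N)$ is the largest number of labelings that it induces on $N$ points. The letters $C,c$ denote positive absolute constants whose values may change. The notation $\widetilde O$ hides logarithmic factors, including those in the regularity parameter defined below.

## 2 Related Work

The bounds of [20, 18] come from Khovanskii's theory of fewnomials [21]. Related tools give finite sample complexity for very general architectures [22]. Bounds nearly linear in the number of weights are known when the problem is modified. One can bound the weights and use a Lipschitz loss or a margin [16, 3], or inject noise inside the network [13]. Closest to our setting, Bartlett and Williamson [4] treat bounded integer inputs, on which a sigmoid network is a rational function of its exponentiated weights. We use this observation. Combining it with Descartes' rule and a uniform input grid leads to order $k^2d$. Removing the extra factor $k$ requires a grid adapted to the classifier.

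Counting zeros on curves to control the area of a decision boundary is a familiar method for polynomial threshold functions [19]. Lezeau and Lotz [24] bound tubular neighbourhoods of the decision boundaries of sigmoid networks. Their bounds are polynomial in the width for one hidden layer with rational weights of controlled size. We allow all real weights, and we bound the product of the directional areas over a basis, rather than the total area.

Several other ingredients have precedents. Removing ridge functions by directional differentiation is classical [10]. Proposition 2 is a constrained form of the isotropic scaling of Barthe and Forster [2, 14]. Its existence argument follows the flag method of [6], and removing dense subspaces before scaling appears in [11]. The last step uses chaining [12] and symmetrization with a large ghost sample [26]. Bounded density ratios are a standard model in smoothed learning [15].

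## 3 Stability of the Decision Rule

In this section, we study how far an input can move in each direction before its predicted label is likely to change.

**Problem setup.** Fix integers $d,k,\rho,D\ge1$, $K\ge2$ and $m\in[k]$. Fix real polynomials $P_1,\dots,P_K$ in $2\rho$ variables and a nonzero polynomial $Q$ in $\rho$ variables with nonnegative coefficients, all of degree at most $D$. Define

$$T_y(z)=\frac{P_y(z,e^z)}{Q(e^z)},\qquad z\in\mathbb R^\rho,\quad y\in[K].$$

A parameter $\theta=(B_i,\beta_i)_{i\in[k]}$ consists of arbitrary matrices $B_i\in\mathbb R^{\rho\times d}$ and vectors $\beta_i\in\mathbb R^\rho$. Put $z_i(x)=B_ix+\beta_i$. Let $\mathcal T(x)$ contain the $m$ indices $i$ with the largest first coordinates $z_{i1}(x)$, with ties broken by index. The scores and the classifier are

$$F_y(x)=\sum_{i\in\mathcal T(x)}T_y(z_i(x)),\qquad h_\theta(x)=\min\operatorname*{arg\,max}_{y\in[K]}F_y(x).\tag{1}$$

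Let $\mathcal H$ be the class of all $h_\theta$. It uses $U=k\rho$ affine functions and $W=U(d+1)$ parameters. The choice $m=k$ gives dense routing. Two families of examples are central.

*Multinomial logistic MoE.* Take $\rho=K+1$ and

$$T_y(z)=G(z_1)\,\frac{e^{z_{y+1}}}{\sum_{l=1}^K e^{z_{l+1}}},\qquad G\in\{\exp,\sigma\}.$$

Dividing $F_y$ by $\sum_{i\in\mathcal T(x)}G(z_{i1}(x))$ gives the class probabilities under a softmax gate or a normalized sigmoid gate. This division does not change the predicted label. Temperatures are absorbed into the weights.

*Networks with one hidden layer.* Take $K=\rho=2$, $m=k$, $T_1(z)=z_2\sigma(z_1)$ and $T_2=0$. This is a layer of gated linear units. Making each $z_{i2}$ constant gives an ordinary sigmoid network, in which one unit can supply the output bias. The choice $T_1(z)=z_2z_1\sigma(z_1)$ gives SwiGLU and SiLU networks.

**Assumptions.** For $\kappa\ge1$, we call a random input $X$ *$\kappa$-regular* if there are a random vector $Z$ and a scale $R>0$ with the following properties.

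**(A.1)** $\mathbb P(X\in A)\le\kappa\,\mathbb P(Z\in A)$ for every Borel set $A$.

**(A.2)** $\mathbb E\|Z\|\le R$.

**(A.3)** $d_{TV}(Z+v,Z)\le\kappa\|v\|/R$ for every $v\in\mathbb R^d$.

Any density on $[0,1]^d$ bounded by $B$ is regular with $\kappa=\max\{d,B\}$: take $Z$ uniform and $R=\sqrt d$. If $X$ is an arbitrary integrable vector $X_0$ plus independent $N(0,s^2I)$ noise, then $Z=X$ gives $\kappa=\sqrt d+\mathbb E\|X_0\|/s$. We assume nothing about the labels or the parameters.

**Directional variation.** Let $\mathbb B$ be a ball of radius $\tau$. For a measurable function $f$, put $\phi=\mathbf 1_{\mathbb B}\operatorname{sgn}f$ and define

$$A_v(f)=\frac{\tau}{\operatorname{vol}(\mathbb B)}\ \sup_{t\ne0}\frac{\|\phi(\cdot+tv)-\phi\|_{L^1}}{|t|}.\tag{2}$$

By translation invariance and the triangle inequality, $v\mapsto A_v(f)$ is absolutely homogeneous and subadditive. All our bounds on it hold uniformly over $\mathbb B$.

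Fix $\theta$. For $S\subseteq[k]$, let $\mathcal F_S$ consist of the functions

$$f(x)=\sum_{i\in S}\mathbf 1\{i\in\mathcal T(x)\}\ \partial_{w_1}\cdots\partial_{w_q}\big[(T_y-T_{y'})\circ z_i\big](x),\qquad q=k-|S|,\tag{3}$$

where $y,y'\in[K]$ and $w_1,\dots,w_q\in\mathbb R^d$. In particular, $F_y-F_{y'}\in\mathcal F_{[k]}$. Write $f^v$ for the function obtained by inserting one more derivative $\partial_v$ in (3), after the indicators.

**Proposition 1** (Counting on lines). *For every $f\in\mathcal F_S$ and $v\in\mathbb R^d$,*

$$A_v(f)\le 3dDk^4(3Dk)^{\rho|S|}\|v\|,\tag{4}$$

$$A_v(f)\le A_v(f^v)+2dk^2\|v\|.\tag{5}$$

*Moreover, if $i\in S$ and $B_iv=0$, then $f^v\in\mathcal F_{S\setminus\{i\}}$.*

The proof is in Appendix B.1. Inequality (4) is useful when few experts remain. Inequality (5) removes an expert at an additive cost, but only in directions that this expert ignores. Subadditivity connects the two, because we can write a general direction as an average of directions ignored by different experts. The next proposition shows that this costs little in a suitable norm.

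**Proposition 2** (Splitting a direction). *Let $\mathcal V$ be the span of the rows of $B_1,\dots,B_k$, and let $\Delta\ge1$ be an integer. There are subspaces $E\subseteq E_0\subseteq\mathcal V$ and a norm $\|\cdot\|_*$ on $E_0$ such that:*

1. *$E$ has codimension at most $U/\Delta$ in $\mathcal V$.*
2. *$\|v\|_*\ge\|v\|$ on $E_0$, with equality on $E$.*
3. *For every $S\subseteq[k]$ of size $s>\Delta$ and every $v\in E_0$, there are vectors $v_i\in E_0$, $i\in S$, with*

$$v=\frac1s\sum_{i\in S}v_i,\qquad B_iv_i=0,\qquad\|v_i\|_*\le\frac{s}{s-\Delta}\|v\|_*.$$

The proof is in Appendix B.2. Removing experts until $\Delta$ remain multiplies these losses to $\binom k\Delta$. Outside $U/\Delta$ exceptional dimensions, the variation is therefore exponential only in $\Delta$, rather than in $k$. Varying $\Delta$ gives the main result of this section.

**Theorem 1.** *Put*

$$a_j=5dDk^4(3Dk)^{4\rho U/j},\qquad j\in[U].$$

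*For every $\theta$, the space $\mathcal V$ has an orthonormal basis $u_1,\dots,u_r$, with $r\le U$, such that for every $Z$ satisfying (A.3) and all $t_1,\dots,t_r\in\mathbb R$,*

$$\mathbb P\Big(h_\theta\Big(Z+\sum_{j=1}^rt_ju_j\Big)\ne h_\theta(Z)\Big)\le2K\Big(\frac\kappa R\sum_{j=1}^ra_j|t_j|\Big)^{1/2}.$$

The proof is in Appendix A.1. The theorem says that about $\log a_j$ bits of the $j$-th coordinate suffice. Since $\sum_{j\le U}1/j\le1+\log U$, the total is $\widetilde O(\rho U)$ bits. The weight vectors may be linearly dependent, nearly parallel, or of very different lengths.

## 4 Sample Complexity

We now turn Theorem 1 into a learning guarantee and show that the guarantee is nearly optimal.

### 4.1 Uniform convergence

**Problem setup.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times[K]$. Write $\operatorname{err}(h)=\mathbb P(h(X)\ne Y)$, and let $\widehat{\operatorname{err}}(h)$ be the error on the sample. Set

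$$M=U(d+U),\qquad L_0=\log(3dUKD\kappa),\qquad L=L_0+\log n.$$

An *$\eta$-net* is a subset of $\mathcal H$ containing, for each $h\in\mathcal H$, some $g$ with $\mathbb P(g(X)\ne h(X))\le\eta$.

**Proposition 3** (Metric entropy). *If $X$ is $\kappa$-regular and $0<\eta\le1/e$, there is an $\eta$-net $\mathcal N$ with*

$$\log|\mathcal N|\le CM\Lambda(\eta),\qquad\Lambda(\eta)=\Big(\rho L_0^2+\log\frac1\eta\Big)\Big(L_0+\log\log\frac1\eta\Big).$$

The proof is in Appendix B.3. A small net does not by itself give uniform convergence, because a classifier chosen after seeing the sample could disagree with its net point exactly at the sample points. We rule this out by using the nearly linear dependence on $\log(1/\eta)$, down to exponentially small $\eta$.

**Theorem 2.** *Suppose that $X$ is $\kappa$-regular. For $\delta\in(0,1)$, put*

$$\varepsilon_n=\frac{\rho\,U(d+U)L^3+\log(1/\delta)}{n}.$$

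*With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$|\widehat{\operatorname{err}}(h)-\operatorname{err}(h)|\le C\Big(\sqrt{\operatorname{err}(h)\,\varepsilon_n}+\varepsilon_n\Big).\tag{6}$$

*On the same event, let $\widehat h$ minimize the empirical error over any subclass $\mathcal H'\subseteq\mathcal H$, and put $\mathrm{opt}=\inf_{h\in\mathcal H'}\operatorname{err}(h)$. Then*

$$\operatorname{err}(\widehat h)\le\mathrm{opt}+C\big(\sqrt{\mathrm{opt}\cdot\varepsilon_n}+\varepsilon_n\big).$$

The proof is in Appendix A.2. For the networks of Section 3, and for MoE with a fixed number of classes, $\rho$ and $D$ are constants. Excess error $\epsilon$ is then reached with $\widetilde O((kd+k^2)/\epsilon^2)$ examples, or $\widetilde O((kd+k^2)/\epsilon)$ when $\mathrm{opt}=0$. For $k\asymp d$, this replaces order $W^3$ by order $W$, up to logarithms.

### 4.2 Minimax lower bound

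**Theorem 3.** *Let $k,d\ge3$ and $\kappa\ge4kd^{3/2}$. Let $\mathcal H'$ be the class of sigmoid networks with $k$ units, or of multinomial logistic MoE classifiers with $k$ experts, either gate, and any $K$ and $m$. Then*

$$\inf_{\widehat h}\ \sup\ \mathbb E\Big[\operatorname{err}(\widehat h)-\inf_{h\in\mathcal H'}\operatorname{err}(h)\Big]\ge c\min\Big\{1,\sqrt{\frac{kd}{n}}\Big\}.$$

*The infimum is over all learning rules, and the supremum is over laws of $(X,Y)$ with $X$ $\kappa$-regular.*

The proof, in Appendix A.3, adapts a standard shattering construction to regular inputs. Together, Theorems 2 and 3 give the sample complexity $\widetilde\Theta(kd/\epsilon^2)$ for fixed $K$ and $k=O(d)$.

## 5 Discussion

We have shown that cancellations between experts add at most logarithmic factors to the sample complexity when the inputs are regular and the number of experts is at most proportional to the dimension. The proof does not need to exclude rapid oscillation of the decision rule. It confines such oscillation to a few directions, which are cheap to describe.

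**Practical implications.**

*(I.1) The guarantee does not depend on how the model is trained.* Inequality (6) holds for every parameter value. It remains valid when weights diverge, temperatures approach zero, or margins vanish.

*(I.2) Softmax and sigmoid gates have the same worst-case cost for classification.* When $k=O(d)$, both need $\widetilde\Theta(kd/\epsilon^2)$ examples, with dense or sparse routing.

**Limitations and Future Directions.** Our results do not improve the distribution-free VC dimension, whose order remains open. For $k\gg d$, a factor $k/d$ separates the upper and lower bounds, and we do not claim optimal dependence on $K$. The results concern samples, and they give no efficient algorithm for empirical risk minimization. Finally, both the removal of experts and the counting argument use the form (1). Extending them to networks with several nonlinear layers would require new ideas.

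---

# Supplementary Material

Appendix A proves the theorems, and Appendix B proves the propositions. We use two published counting results.

**Fact 1** (Basu, Pollack and Roy [5]). *Let $\mathcal Z\subseteq\mathbb R^q$ be a real algebraic set of dimension $p$, defined by polynomials of degree at most $\ell$. Any $s$ polynomials of degree at most $\ell$ realize at most $(4s+1)^p(2\ell)^q$ vectors of signs in $\{-1,0,1\}^s$ on $\mathcal Z$. The case $\mathcal Z=\mathbb R^q$ is included.*

This is a weakening of their bound $\sum_{j\le p}\binom sj4^j\,\ell(2\ell-1)^{q-1}$.

**Fact 2** (Khovanskii; Karpinski and Macintyre; see [1, Theorem 7.6 and Lemma 8.15]). *Let $f_1,\dots,f_s$ be functions of $\theta\in\mathbb R^p$. Suppose each is a polynomial of degree at most $\ell$ in $\theta$ and in at most $U$ exponentials of affine functions of $\theta$. These affine functions may depend on the index. With $q=pU$, the number of vectors $(\mathbf 1\{f_a(\theta)\ge0\})_{a\le s}$ is at most*

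$$\exp\big(Cq^2+Cq\log(2p\ell)\big)(s+1)^p.$$

Events that quantify over parameters are projections of Borel sets or complements of such projections. They are therefore measurable in the completed probability space.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Step 1: Removing experts.** Fix an integer $\Delta\ge1$, and take $E,E_0,\|\cdot\|_*$ from Proposition 2. Let $H_s$ be the supremum of $A_v(f)$ over all balls, all $S$ of size $s$, all $f\in\mathcal F_S$, and all $v\in E_0$ with $\|v\|_*\le1$. Since $\|v\|\le\|v\|_*$, inequality (4) gives

$$H_s\le3dDk^4(3Dk)^{\rho s}.\tag{7}$$

Now let $s>\Delta$, and split $v$ as in Proposition 2. Subadditivity and (5) give

$$A_v(f)\le\frac1s\sum_{i\in S}A_{v_i}(f)\le\frac1s\sum_{i\in S}\Big(A_{v_i}(f^{v_i})+2dk^2\|v_i\|\Big).$$

Here $f^{v_i}\in\mathcal F_{S\setminus\{i\}}$ and $\|v_i\|\le\|v_i\|_*\le s/(s-\Delta)$. Hence

$$H_s\le\frac{s}{s-\Delta}\big(H_{s-1}+2dk^2\big).$$

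If $\Delta<k$, iterating this inequality and using (7) at $s=\Delta$ gives

$$H_k\le\binom k\Delta\big(H_\Delta+2dk^3\big)\le5dDk^4(3Dk)^{2\rho\Delta}.$$

If $\Delta\ge k$, the final bound follows directly from (7). The two norms agree on $E$, so for all balls and all $y,y'$,

$$A_v(F_y-F_{y'})\le5dDk^4(3Dk)^{2\rho\Delta}\|v\|\qquad(v\in E).\tag{8}$$

**Step 2: Choosing the basis.** Let $r=\dim\mathcal V$. For $j\in[r]$, apply Step 1 with $\Delta_j=\lfloor U/j\rfloor+1\le2U/j$. The resulting subspace $E^{(j)}$ has codimension at most $U/\Delta_j<j$, so its dimension is at least $r-j+1$.

For $j=r,r-1,\dots,1$, we can therefore choose a unit vector $u_j\in E^{(j)}$ orthogonal to $u_{j+1},\dots,u_r$. By (8), $A_{u_j}(F_y-F_{y'})\le a_j$. For $v=\sum_jt_ju_j$, subadditivity gives

$$A_v(F_y-F_{y'})\le a(v),\qquad a(v):=\sum_ja_j|t_j|.$$

**Step 3: Passing to $Z$.** Let $Z'$ be uniform on a ball $\mathbb B$ of radius $\tau$. If $h_\theta(Z'+v)\ne h_\theta(Z')$, then some $F_y-F_{y'}$ has different signs at the two points. When both points lie in $\mathbb B$, the corresponding function $\phi$ in (2) changes by at least $1$. By (13) below, $\mathbb P(Z'+v\notin\mathbb B)\le d\|v\|/(2\tau)$. Therefore

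$$\mathbb P\big(h_\theta(Z'+v)\ne h_\theta(Z')\big)\le\frac{d\|v\|}{2\tau}+\binom K2\frac{a(v)}\tau\le\frac{K^2a(v)}\tau.$$

This bound does not depend on the centre of the ball. It thus also holds for $Z'=Z+\tau\xi$, where $\xi$ is independent of $Z$ and uniform on the unit ball. By (A.3), $d_{TV}(Z',Z)\le\kappa\tau/R$. The probability in the theorem is consequently at most

$$\frac{\kappa\tau}R+\frac{K^2a(v)}\tau.$$

Minimizing over $\tau>0$ completes the proof. $\square$

### A.2 Proof of Theorem 2

**Step 1: A crude growth bound.** Fix $N\ge2$ inputs. The routing sets at these inputs are determined by the signs of at most $Nk^2$ linear functions of $\theta$. By Fact 1, there are at most $(CNk^2)^W$ routing patterns.

Fix one pattern. Multiplying by the positive denominators turns each score difference into a polynomial of degree at most $kD$ in $\theta$ and $U$ exponentials of linear functions of $\theta$. The labels are determined by which of these at most $NK^2$ functions are nonnegative. Fact 2 gives

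$$\log\Gamma_{\mathcal H}(N)\le C_0(V_0+W\log N),\qquad V_0=(WU)^2L_0,\tag{9}$$

for an absolute constant $C_0$. Only $\log V_0$ will affect the final bound.

**Step 2: Disagreements between successive nets.** Put $\eta_j=\exp(-2^{j+2}L)$. Let $J\ge0$ be the least integer with $\log(1/\eta_J)\ge V_0$. Then $J\le CL$, and $\log\log(1/\eta_j)\le CL$ for $j\le J$. Proposition 3 provides deterministic $\eta_j$-nets $\mathcal N_j$ with

$$\log|\mathcal N_j|\le CML^2(\rho L+2^j),\qquad0\le j\le J.\tag{10}$$

For $j<J$, consider the sets $\{g\ne g'\}$ with $g\in\mathcal N_j$ and $g'\in\mathcal N_{j+1}$ that have probability at most $2\eta_j$. Any one of them contains at least $t>0$ sample inputs with probability at most

$$(2n\eta_j)^t\le\exp(-2^{j+1}Lt).$$

Take

$$t_j=C_1ML(1+2^{-j}\rho L)+2^{-j}\log(8/\delta),$$

where $C_1$ is a sufficiently large absolute constant. By (10) and a union bound, the probability that some set at level $j$ contains at least $t_j$ inputs is at most $e^{-2^j}\delta/8$. These probabilities sum to at most $\delta/8$. Also,

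$$\sum_{j<J}t_j\le C\big(\rho ML^2+\log(1/\delta)\big).\tag{11}$$

**Step 3: Disagreements below the last scale.** Let $\mathcal C$ be the family of sets $\{h\ne h'\}$, with $h,h'\in\mathcal H$, of probability at most $\eta_J$. Let $\mathcal E_t$ be the event that some member of $\mathcal C$ contains at least $t$ sample inputs.

Draw $N=\lfloor1/(2\eta_J)\rfloor$ further independent inputs. A fixed member of $\mathcal C$ misses all of them with probability at least $1/2$. Thus $\mathbb P(\mathcal E_t)$ is at most twice the probability that some member contains at least $t$ original inputs and no new ones.

Condition on the pooled $n+N$ inputs and permute them uniformly. The family $\mathcal C$ has at most $\Gamma_{\mathcal H}(n+N)^2$ traces on them. A fixed trace of size at least $t$ falls entirely in the first $n$ positions with probability at most $(n/(n+N))^t$.

Our choices ensure that $n+N\le1/\eta_J$ and $n/N\le\eta_J^{1/2}$. Using (9) and $V_0\le\log(1/\eta_J)$, we obtain

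$$\mathbb P(\mathcal E_t)\le2\,\Gamma_{\mathcal H}(n+N)^2\,\eta_J^{t/2}\le2\,\eta_J^{\,t/2-4C_0W}.$$

This is at most $\delta/4$ for $t=8C_0W+2\log(8/\delta)$.

**Step 4: Concentration.** For each $h\in\mathcal H$, choose $g_j\in\mathcal N_j$ within disagreement probability $\eta_j$ of $h$. Each set $\{g_j\ne g_{j+1}\}$ is covered by Step 2, and $\{g_J\ne h\}\in\mathcal C$. Since $W\le M$, (11) and Step 3 show that, with probability at least $1-\delta/2$, every $h$ disagrees with its $g_0$ on at most $Cn\varepsilon_n$ sample inputs. On this event,

$$|\widehat{\operatorname{err}}(h)-\widehat{\operatorname{err}}(g_0)|\le C\varepsilon_n,\qquad|\operatorname{err}(h)-\operatorname{err}(g_0)|\le\eta_0\le\varepsilon_n.\tag{12}$$

By (10), $\log|\mathcal N_0|\le C\rho ML^3$. Bernstein's inequality and a union bound give (6) for all members of $\mathcal N_0$, with probability at least $1-\delta/2$. Combining this with (12) proves (6) for all of $\mathcal H$.

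Finally, apply (6) to $\widehat h$ and to a sequence in $\mathcal H'$ whose errors tend to $\mathrm{opt}$. This gives

$$\operatorname{err}(\widehat h)\le\mathrm{opt}+C\sqrt{\operatorname{err}(\widehat h)\,\varepsilon_n}+C\varepsilon_n.$$

Solving this quadratic inequality in $\sqrt{\operatorname{err}(\widehat h)}$ proves the second assertion. $\square$

### A.3 Proof of Theorem 3

**Step 1: Regular inputs.** Let $k'=\lfloor(k-1)/2\rfloor\ge k/4$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $i\in[k']$ and $2\le j\le d$, let $\mathbb B_{ij}$ be the ball with centre $i\mathbf e_1+\mathbf e_j$ and radius $\tau=1/(8\sqrt d)$.

These $V=k'(d-1)$ balls are disjoint and lie in $\{\|x\|\le k\}$. By (13), every mixture $X$ of their uniform distributions satisfies $d_{TV}(X+v,X)\le4d^{3/2}\|v\|$. Taking $Z=X$ and $R=k$ shows that $X$ is $\kappa$-regular.

**Step 2: Shattering the balls.** Choose arbitrary signs $s_{ij}\in\{-1,1\}$, identifying $1$ with class 1 and $-1$ with class 2. Put $\psi_i(x)=\sum_{j\ge2}s_{ij}x_j$. On $\mathbb B_{i'j}$ we have $|\psi_i(x)-s_{ij}|\le1/8$ and $|x_1-i'|\le1/8$.

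For sigmoid networks, consider

$$-\frac12+\sum_{i=1}^{k'}\Big[\sigma\big(\lambda(x_1-i+\psi_i(x)/4)\big)-\sigma\big(\lambda(x_1-i-1/2)\big)\Big].$$

This uses $2k'+1\le k$ units, including the constant. As $\lambda\to\infty$, the brackets with $i\ne i'$ tend to zero on $\mathbb B_{i'j}$. The whole function tends uniformly to $s_{i'j}/2$ there.

For MoE, give expert $i\in[k]$ the gate logit $\lambda(ix_1-i^2/2)-\lambda^2$. Give it class logits $\lambda\psi_i$ and $-\lambda\psi_i$ for classes 1 and 2, and zero for the other classes, with $\psi_i=0$ for $i>k'$.

On $\mathbb B_{i'j}$, the gate logit of expert $i'$ exceeds all the others by at least $3\lambda/8$. All gate logits tend uniformly to $-\infty$, where $\sigma(t)/e^t\to1$. For either gate, expert $i'$ is therefore selected and its normalized weight tends to one. Its probability for the prescribed class also tends to one.

In both models, a sufficiently large $\lambda$ realizes the chosen labels on all the balls.

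**Step 3: Reduction to a finite domain.** The classical lower bound [9] states that, for $V\ge2$, every learning rule has expected excess error at least $c\min\{1,\sqrt{V/n}\}$ over the Bayes classifier for some distribution on $[V]\times\{1,2\}$. It also applies to randomized rules.

Replace each point of $[V]$ by an independent uniform point in its ball. The location inside the ball carries no information about the distribution or the label, so a learner for the new problem gives a randomized learner for the old one. Predicting a class other than 1 or 2 cannot help. By Step 2, $\mathcal H'$ contains a Bayes classifier. Since $V\ge kd/6$, the theorem follows. $\square$

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 1

We may assume $v\ne0$. The ball $\mathbb B$ contains the double cone over its central section perpendicular to $v$. Hence

$$\frac{\operatorname{vol}_{d-1}(\operatorname{proj}_{v^\perp}\mathbb B)}{\operatorname{vol}(\mathbb B)}\le\frac d{2\tau}.\tag{13}$$

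In particular, a translation by $v$ moves at most a fraction $d\|v\|/(2\tau)$ of the ball outside it.

**Step 1: Restriction to lines.** On a line $\ell$ parallel to $v$, each difference $z_{i1}-z_{j1}$ is affine. After removing finitely many points, the chord $\ell\cap\mathbb B$ thus splits into at most $k^2$ intervals on which $\mathcal T$ is constant. On each interval, $f$ agrees with a function that is real analytic on the whole line. It either vanishes identically there or has finitely many zeros there.

Let $n_\ell(f)$ be the total number of sign changes inside these intervals. The restriction of $\phi=\mathbf 1_{\mathbb B}\operatorname{sgn}f$ to $\ell$ is a step function, up to finitely many values. The sum $\operatorname{Var}_\ell(f)$ of its absolute jumps satisfies

$$2n_\ell(f)\le\operatorname{Var}_\ell(f)\le2n_\ell(f)+2k^2.\tag{14}$$

Translating a step function by $t$ changes it in $L^1$ by at most $|t|$ times the sum of its absolute jumps, with equality for small $|t|$. Fubini's theorem and Fatou's lemma therefore give

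$$A_v(f)=\frac{\tau\|v\|}{\operatorname{vol}(\mathbb B)}\int_{v^\perp}\operatorname{Var}_{x+\mathbb Rv}(f)\,dx.\tag{15}$$

The same statements hold for $f^v$.

**Step 2: Proof of (5).** On each interval, $f^v$ is a positive multiple of the derivative of $f$ along the line. By the mean value theorem, $f$ has at most one more sign change there than $f^v$. Thus $n_\ell(f)\le n_\ell(f^v)+k^2$, and (14) gives

$$\operatorname{Var}_\ell(f)\le\operatorname{Var}_\ell(f^v)+4k^2.$$

Integrating with (13) and (15) proves (5). If $B_iv=0$, then $\partial_v$ annihilates the $i$-th term of (3), so $f^v\in\mathcal F_{S\setminus\{i\}}$.

**Step 3: Proof of (4).** By the quotient rule, each derivative in (3) has the form

$$\frac{\widetilde P_i(z_i,e^{z_i})}{Q(e^{z_i})^{q+1}},\qquad\deg\widetilde P_i\le D(q+1)\le2Dk.$$

On an interval of constant routing, multiply $f$ by the positive function $\prod_{i\in S}Q(e^{z_i})^{q+1}$. The result has degree at most $2Dk$ in each block $(z_i,e^{z_i})$. Along the line, it is a sum $\sum_lp_l(t)e^{\lambda_lt}$ with at most $(3Dk)^{\rho|S|}$ distinct real exponents and with $\deg p_l\le2Dk^2$.

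A nonzero sum of this form has fewer than $\sum_l(\deg p_l+1)$ real zeros. This is the usual Descartes bound [23], proved by dividing by one exponential, differentiating and applying Rolle's theorem. Consequently, (14) gives

$$\operatorname{Var}_\ell(f)\le2k^2\cdot3Dk^2(3Dk)^{\rho|S|}.$$

Now (13) and (15) prove (4). $\square$

### B.2 Proof of Proposition 2

**Step 1: Removing dense subspaces.** For a subspace $F\subseteq\mathcal V$, define the integer

$$g(F)=\sum_{i=1}^k\operatorname{rank}(B_i|_F)-\Delta\dim F.$$

Let $E_0$ have the smallest dimension among the minimizers of $g$. Put $p=\dim E_0$ and $U_0=\sum_i\operatorname{rank}(B_i|_{E_0})$. Comparison with $\mathcal V$, and the minimality of the dimension, give

$$\Delta(\dim\mathcal V-p)\le U-U_0,\qquad g(F)\ge g(E_0)+1\quad\text{for all }F\subsetneq E_0.\tag{16}$$

If $p=0$, take $E=E_0$ and we are done. Otherwise, identify $E_0$ isometrically with $\mathbb R^p$. Replace each $B_i|_{E_0}$ by a matrix $\widetilde B_i$ of full row rank with the same kernel. Maps of rank zero are omitted from the following objective:

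$$\Phi(\Sigma)=\sum_i\log\det(\widetilde B_i\Sigma\widetilde B_i^\top)-\Delta\log\det\Sigma,\qquad0\prec\Sigma\preceq I.$$

**Step 2: The minimum of $\Phi$ is attained.** Suppose that the smallest eigenvalue tends to zero along a minimizing sequence. Write the eigenvalues as $1\ge\lambda_1\ge\dots\ge\lambda_p$. Pass to a subsequence on which the corresponding orthonormal eigenbases converge to $o_1,\dots,o_p$.

Let $F_j=\operatorname{span}(o_1,\dots,o_j)$ and $F_0=\{0\}$. Let $J_i$ be the set of indices $j$ at which $\operatorname{rank}(\widetilde B_i|_{F_j})$ increases. The vectors $(\widetilde B_io_j)_{j\in J_i}$ form a basis of the range of $\widetilde B_i$. The Cauchy–Binet formula therefore gives, along the subsequence,

$$\log\det(\widetilde B_i\Sigma\widetilde B_i^\top)\ge\sum_{j\in J_i}\log\lambda_j-O(1).$$

Put $\lambda_0=1$. Summation by parts and (16) yield

$$\begin{aligned}\Phi(\Sigma)&\ge\sum_{j=1}^p\big(g(F_j)-g(F_{j-1})\big)\log\lambda_j-O(1)\\&=\sum_{j=0}^{p-1}\big(g(F_j)-g(E_0)\big)\log\frac{\lambda_j}{\lambda_{j+1}}-O(1)\ \ge\ \log\frac1{\lambda_p}-O(1).\end{aligned}$$

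The right side tends to infinity, a contradiction. A minimizing sequence thus stays in a compact set of positive definite matrices, and a minimizer $\Sigma$ exists.

**Step 3: Optimality conditions.** Define the orthogonal projections

$$\Pi_i=\Sigma^{1/2}\widetilde B_i^\top(\widetilde B_i\Sigma\widetilde B_i^\top)^{-1}\widetilde B_i\Sigma^{1/2},$$

with $\Pi_i=0$ for maps of rank zero. For a symmetric matrix $H$, the derivative of $\Phi\big(\Sigma^{1/2}(I+tH)\Sigma^{1/2}\big)$ at $t=0$ is

$$\operatorname{tr}\Big[H\Big(\sum_i\Pi_i-\Delta I\Big)\Big].$$

It is nonnegative whenever the perturbation is feasible for small $t>0$. Every $H=-ww^\top$ is feasible, so

$$\sum_i\Pi_i\preceq\Delta I.\tag{17}$$

Let $E=\ker(I-\Sigma)$. The orthogonal projection $H$ onto the complement of $E$ in $E_0$ is also feasible, because it changes only the eigenvalues of $\Sigma$ below one. Therefore

$$\Delta(p-\dim E)\le\operatorname{tr}\Big(H\sum_i\Pi_i\Big)\le U_0.$$

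Together with (16), this proves the first assertion. The norm $\|v\|_*=\|\Sigma^{-1/2}v\|$ satisfies the second.

**Step 4: The splitting.** Let $|S|=s>\Delta$ and $\overline\Pi=s^{-1}\sum_{i\in S}\Pi_i$. By (17), $0\preceq\overline\Pi\preceq(\Delta/s)I$. Set

$$w=(I-\overline\Pi)^{-1}\Sigma^{-1/2}v,\qquad v_i=\Sigma^{1/2}(I-\Pi_i)w.$$

The average of the $v_i$ is $v$. Since $\widetilde B_i\Sigma^{1/2}(I-\Pi_i)=0$, we have $B_iv_i=0$. Finally,

$$\|v_i\|_*\le\|w\|\le\frac{s}{s-\Delta}\|v\|_*.\qquad\square$$

### B.3 Proof of Proposition 3

The class $\mathcal H$ is invariant under rescaling the input, so we may assume $R=1$. We first work with the reference vector $Z$.

**Step 1: Rounding the input.** For $j\in[U]$, put

$$\gamma_j=\frac{\eta^2}{16K^2\kappa Ua_j},\qquad b_j=\Big\lceil\log_2\frac8{\eta\gamma_j}\Big\rceil,\qquad b=\sum_{j=1}^Ub_j.$$

The definition of $a_j$ and the bound $\sum_{j\le U}1/j\le L_0$ give

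$$U\le b\le CU\big(\rho L_0^2+\log(1/\eta)\big).\tag{18}$$

Let $\mathcal G$ be the class of maps $x\mapsto h'(\nu_1(x),\dots,\nu_U(x))$. Here $h'$ is any classifier of the form (1) with input dimension $U$. Each $\nu_j$ is the integer part of an affine function of $x$, clipped to $\{0,\dots,2^{b_j}-1\}$.

We claim that every $h_\theta$ disagrees with some member of $\mathcal G$ with $Z$-probability at most $\eta$. Take the basis from Theorem 1. For $\omega\in[0,1)^r$, put

$$n_j(x)=\Big\lfloor\frac{\langle u_j,x\rangle}{\gamma_j}+\omega_j\Big\rfloor,\qquad\overline x=x+\sum_{j=1}^r\Big(\gamma_j\big(n_j(x)-\omega_j\big)-\langle u_j,x\rangle\Big)u_j.$$

If $\omega$ is uniform, then for each fixed $x$ the coefficient vector of $\overline x-x$ is uniform on $\prod_j(-\gamma_j,0]$. Hence $\overline Z-Z$ is independent of $Z$. Theorem 1 gives

$$\mathbb P\big(h_\theta(\overline Z)\ne h_\theta(Z)\big)\le2K\Big(\kappa\sum_{j\le r}a_j\gamma_j\Big)^{1/2}\le\frac\eta2.$$

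Fix a value of $\omega$ for which this probability is at most $\eta/2$. Every row of $B_i$ lies in $\mathcal V$, so

$$z_i(\overline x)=\beta_i+\sum_{j\le r}\gamma_j\big(n_j(x)-\omega_j\big)B_iu_j$$

is affine in $(n_1(x),\dots,n_r(x))$.

By Markov's inequality, $\|Z\|\le2/\eta$ with probability at least $1-\eta/2$. On this event, $|n_j(Z)|<2^{b_j-1}$, so clipping does not affect $\nu_j=n_j+2^{b_j-1}$. Giving zero weight to the coordinates $j>r$ proves the claim.

**Step 2: Counting labelings.** Fix $N\ge2$ inputs. We count the labelings induced by $\mathcal G$ in three stages.

*Integer coordinates.* The values of $\nu_j$ are determined by the signs of at most $N2^{b_j}$ affine functions of its $d+1$ coefficients. By Fact 1, the logarithm of the number of possible integer arrays is at most $C(d+1)(U\log N+b)$.

*Routing.* Fix such an array. The classifier $h'$ has $p=U(U+1)$ parameters. Its routing sets are determined by the signs of at most $Nk^2$ linear functions of them. This contributes at most $CU^2(\log N+L_0)$ to the logarithm of the count.

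*Scores.* Fix the routing sets as well. Write the affine functions of $h'$ as $w_{a0}+\sum_jw_{aj}\nu_j$, for $a\in[U]$. In addition to the $w_{aj}$, introduce the variables

$$\xi_a=e^{w_{a0}},\qquad\xi_{ajl}=e^{2^lw_{aj}}\quad(j\in[U],\ 0\le l<b_j).$$

There are at most $4Ub$ variables in total. They lie on the algebraic set defined by $\xi_{a,j,l+1}=\xi_{ajl}^2$. This set is a graph over $\mathbb R^{2p}$, so it has dimension $2p$.

Expanding each $\nu_j$ in binary writes every exponential in (1) as a monomial of degree at most $b+1$. After the positive denominators are cleared, the labels are determined by the signs of at most $NK^2$ polynomials of degree at most $kD(b+1)$. By Fact 1, this stage contributes at most

$$CU^2(\log N+L_0)+CUb\log(2kDb).$$

Adding the three contributions and using (18), we obtain

$$\log\Gamma_{\mathcal G}(N)\le CM\big(\log N+\Lambda(\eta)\big).\tag{19}$$

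**Step 3: From labelings to a net.** Suppose that $J\ge2$ members of $\mathcal G$ have pairwise disagreement probabilities greater than $\eta$ under $Z$. Draw $N=\lceil2\eta^{-1}\log J\rceil$ independent copies of $Z$. The probability that some pair agrees on all of them is at most $\binom J2e^{-\eta N}<1$. Hence $J\le\Gamma_{\mathcal G}(N)$, and (19) gives

$$\log J\le CM\big(\log(1+2\log J)+\Lambda(\eta)\big).$$

Since $\log M\le2\Lambda(\eta)$, this implies $\log J\le CM\Lambda(\eta)$.

By Step 1 and the triangle inequality, the same bound holds for any subset of $\mathcal H$ whose pairwise disagreement probabilities under $Z$ exceed $3\eta$. A maximal such subset is a $3\eta$-net under $Z$.

Now replace $\eta$ by $\eta/(3\kappa)$. By (A.1), the resulting set is an $\eta$-net under $X$. Since $\Lambda(\eta/(3\kappa))\le C\Lambda(\eta)$, the proposition follows. $\square$
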